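\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ve}[1]{\mathbf{#1}}
\floatname{algorithm}{Method}

\title{A Kraft Inequality for Linear Systems with Sparse Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that $\ve{x}^*$ satisfies all but $s$ equations of a system $A\ve{x}=\ve{b}$ with unit rows, and that the satisfied rows form a matrix $A_*$ of full column rank. Haddock and Needell bounded the probability that one round of the randomized Kaczmarz method locates $\ve{x}^*$. We determine how far such a bound can be improved as a function of $\lambda=s/\sigma_{\min}^2(A_*)$. Given any $0<\gamma<\sigma_{\min}^2(A_*)$, a new method returns $\ve{x}^*$ with probability at least $2^{-s/\gamma}$. On rational data it runs in polynomial time, with an arbitrarily small relative loss in this probability. For integer $\lambda$, no method can guarantee more than $2^{-\lambda}$. Under the randomized Strong Exponential Time Hypothesis, the base $2$ remains optimal for polynomial-time methods even when $\ve{x}^*$ is the only vector violating at most $s$ equations. As a consequence, the possible values of $\ve{x}^*$ obey Kraft's inequality, and we show that every binary prefix code arises from a limit of linear systems.
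\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\R^{m\times n}$ have rows of unit norm, and suppose that $\ve{b}$ agrees with $A\ve{x}^*$ except in $s$ unknown positions, where it may be wrong by any amount. Such errors arise when a few sensors fail or a few transmitted values are damaged. Following Haddock and Needell \cite{HN}, we call $\ve{x}^*$ the \emph{pseudo-solution} and write $A_*$ for the matrix of uncorrupted rows. A single error can move the least squares solution arbitrarily far from $\ve{x}^*$, and minimizing the number of violated equations is NP-hard \cite{AK}.

The methods of \cite{HN} run independent rounds of the randomized Kaczmarz (RK) iteration \cite{SV}. A round that happens to avoid the corrupted rows tends to end near $\ve{x}^*$, and its residual then reveals those rows. The analysis assumes only that $A_*$ has full column rank. When $s\ll m$ and $n$ is large, the guaranteed success probability of a round is approximately
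\begin{equation}\label{eq:HN}
(1-\delta)\Big(\frac{\delta}{4R^2}\Big)^{\lambda},
\qquad\text{where}\quad
\lambda=\frac{s}{\sigma_{\min}^2(A_*)},\quad R=\frac{\|\ve{x}^*\|}{\epsilon^*}.
\end{equation}
Here $\epsilon^*$ is the smallest magnitude of a corruption, $\delta\in(0,1)$ is a parameter, and we take $R\ge 1/2$. Haddock and Needell observed much higher success rates in experiments. We ask for the best guarantee that any method can give under their assumption.

Later work obtains stronger conclusions from stronger assumptions. Quantile RK converges for suitable random matrices \cite{HNRS}, and for matrices whose large row subsets are all sufficiently well conditioned relative to the corruption rate \cite{St}. See \cite{SHR,Chen} for recent variants. Algorithms for list-decodable regression allow a majority of corruptions if the uncorrupted rows are anti-concentrated, and long lists can be unavoidable otherwise \cite{KKK}. These results do not apply when only $\sigma_{\min}(A_*)$ is controlled.

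The best bound that we can draw from existing tools comes from solving a random square subsystem, as in RANSAC \cite{FB}. \emph{Volume sampling} \cite{DRVW,DW} picks a set $T$ of $n$ rows with probability proportional to $\det(A_T)^2$. By the Cauchy--Binet formula, $T$ is uncorrupted with probability
\begin{equation}\label{eq:vol}
\frac{\det(A_*^TA_*)}{\det(A^TA)}\ \ge\ e^{-\lambda}.
\end{equation}
This already removes $R$ from \eqref{eq:HN}. We claim no novelty for \eqref{eq:vol} and treat it as the bound to beat. Its base $e$ is sharp for volume sampling (Section \ref{sec:compare}).

\subsection{Contribution}

We show that the optimal base is $2$. Given any $0<\gamma<\sigma_{\min}^2(A_*)$, one round of our method returns $\ve{x}^*$ with probability at least $2^{-s/\gamma}$ (Theorem \ref{thm:main}). For integer $\lambda$, a simple example shows that no method can guarantee more than $2^{-\lambda}$ (Theorem \ref{thm:cube}). That example has many possible pseudo-solutions. Under the randomized Strong Exponential Time Hypothesis, a promise of uniqueness does not let an efficient method lower the base (Theorem \ref{thm:seth}). We also obtain an inequality of Kraft's type \cite{Kr} for every linear system, together with a converse (Theorem \ref{thm:kraft}). Most of the work lies in showing that the limit $2^{-\lambda}$ can be approached on every system.

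Several ingredients are borrowed. Our row selection is the sequential sampler for determinantal point processes \cite{LGD,Po}, with a regularizer as in \cite{DLM}. The final step turns a uniqueness proof into a semidefinite program, as in \cite{KKM,KKK}. Counting solutions through a sampler follows Karger and Stein \cite{KS}, and a Kraft inequality for satisfying assignments appears in \cite{PPZ}. Forcing Boolean values by repeated equations is a standard device. To our knowledge, the new ingredients are the use of an \emph{indefinite} regularizer (Lemma \ref{lem:sample}) and the determinant inequality in Lemma \ref{lem:det}.

\subsection{Notation}

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\Id$ is an identity matrix, and $t_+=\max\{t,0\}$. The rows of $A$ are $\ve{a}_1^T,\dots,\ve{a}_m^T$, all of unit norm, and $A_T$ consists of those indexed by $T$. We write $\preceq$ for the semidefinite order and apply scalar functions to symmetric matrices through their eigenvalues. A symmetric matrix $S$ is \emph{positive definite on} a subspace $V$ if $\ve{v}^TS\ve{v}>0$ for all nonzero $\ve{v}\in V$.

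The set of corrupted indices is $I$, so $s=|I|$. For any $\ve{x}\in\R^n$, let $s(\ve{x})$ be the number of equations that $\ve{x}$ violates, and let $\sigma^2(\ve{x})$ be the least eigenvalue of $\sum\ve{a}_i\ve{a}_i^T$, summed over the equations it satisfies. Thus $\sigma^2(\ve{x}^*)=\sigma^2_{\min}(A_*)$. For $0<\gamma<\sigma_{\min}^2(A_*)$ we set
\[
G=\frac{A^TA}{\gamma},\qquad C=\frac{A_*^TA_*}{\gamma},\qquad B=G-C,\qquad H=G-\Id,\qquad Z=CH^{-1}C-C.
\]
Then $C\succ\Id$, $0\preceq B\prec H$ and $\tr B=s/\gamma$. Our method uses $G$ and $H$. The matrices $B$, $C$ and $Z$ occur only in the analysis.

\section{A determinantal approach for corrupted systems}

We begin with the exact form of the guarantee behind \eqref{eq:HN}.

\begin{theorem}[{\cite[Lemma 2]{HN}}]\label{thm:HN}
For $0<\delta<1$, put
\[
k^*=\max\left\{0,\left\lceil\frac{\log(\delta/4R^2)}{\log\big(1-\sigma_{\min}^2(A_*)/(m-s)\big)}\right\rceil\right\}.
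\]
After $k^*$ steps of RK from $\ve{0}$, the iterate is within $\epsilon^*/2$ of $\ve{x}^*$ with probability at least $(1-\delta)(1-s/m)^{k^*}$.
\end{theorem}

Each equation that a method trusts is a chance to fail. A round of RK trusts $k^*$ equations, and volume sampling trusts $n$. Often fewer will do. It is enough for the trusted equations to cut out an affine subspace in which $\ve{x}^*$ is the only vector with $\sigma^2(\ve{x})\ge\gamma$.

Method \ref{alg:select} chooses the equations to trust. Started from $M=G$, it is volume sampling. We start it from $M=G+f(H)$, where
\begin{equation}\label{eq:f}
f(t)=\theta\Big(1+\frac1t\Big)\big(1-\min\{t,3\}\big),\qquad \theta=\ln2-\frac12=0.1931\ldots
\end{equation}
Since $1+f(t)\ge1-8\theta/3>0.48$ for $t>0$, this $M$ is positive definite. A row can be rejected only if $p<1$, so $M$ stays positive definite on $V$.

\begin{algorithm}
\caption{Row Selection}\label{alg:select}
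\begin{algorithmic}[1]
\Procedure{Select}{$A,\gamma,M$}
\State $T=\emptyset$, $V=\R^n$
\For{$i=1,\dots,m$}
\State $p=\max\{(\ve{a}_i^T\ve{v})^2/\gamma:\ \ve{v}\in V,\ \ve{v}^TM\ve{v}\le1\}$
\State with probability $\min\{p,1\}$, accept row $i$: $T=T\cup\{i\}$, $V=V\cap\ve{a}_i^\perp$
\State $M=M-\ve{a}_i\ve{a}_i^T/\gamma$
\EndFor
\State \textbf{return} $T$
\EndProcedure
\end{algorithmic}
\end{algorithm}

To search the subspace, put $\ve{c}_i=(-b_i,\ve{a}_i)\in\R^{n+1}$. We look for symmetric matrices $X,X_1,\dots,X_m$, with rows and columns indexed by $0,\dots,n$, such that
\begin{equation}\label{eq:sdp}
\begin{gathered}
X_{00}=1,\qquad X\ve{c}_i=\ve{0}\ \ (i\in T),\qquad X_i\ve{c}_i=\ve{0}\ \ (1\le i\le m),\\
0\preceq X_i\preceq X\ \ (1\le i\le m),\qquad
\sum_{i=1}^m X_i\otimes\ve{a}_i\ve{a}_i^T\succeq\gamma\,X\otimes\Id .
\end{gathered}
\end{equation}
The \emph{intended solution} has $X=(1,\ve{x}^*)(1,\ve{x}^*)^T$, with $X_i=X$ for $i\notin I$ and $X_i=0$ for $i\in I$.

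\begin{algorithm}
\caption{One Round of Selection and Decoding}\label{alg:round}
\begin{algorithmic}[1]
\Procedure{Round}{$A,\ve{b},\gamma$}
\State $T=\textsc{Select}(A,\gamma,G+f(H))$
\State find a solution of \eqref{eq:sdp}, or report failure if there is none
\State \textbf{return} $(X_{10},\dots,X_{n0})$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}

Lemma \ref{lem:decode} gives a condition on $T$ under which decoding succeeds. It takes the place of the detection horizon in \cite{HN}. Lemma \ref{lem:sample} bounds the probability of such a condition by a ratio of determinants, and Lemma \ref{lem:det} estimates that ratio. All three assume $0<\gamma<\sigma_{\min}^2(A_*)$. The proofs are in the appendix.

\begin{lemma}\label{lem:decode}
If $T\cap I=\emptyset$ and $Z$ is positive definite on $\ker A_T$, then \eqref{eq:sdp} is feasible and every solution has $(X_{10},\dots,X_{n0})=\ve{x}^*$.
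\end{lemma}

\begin{lemma}\label{lem:sample}
Let $M$ and $N$ be symmetric with $0\prec N\preceq M-B$, and let $T$ be the output of Method \ref{alg:select} started from $M$. With probability at least $\det N/\det M$, we have $T\cap I=\emptyset$ and $N-C$ is positive definite on $\ker A_T$.
\end{lemma}

The sampler never sees $N$, so we may choose $N$ according to the unknown corruptions.

\begin{lemma}\label{lem:det}
For $M=G+f(H)$ there is a matrix $N\succ0$ such that
\[
N\preceq M-B,\qquad N\preceq C+2\theta Z,\qquad \det N\ge2^{-\tr B}\det M .
\]
\end{lemma}

The scalar case $C=1$, $B=H=t$ explains the choice of $f$. There $(M-B)/M\ge2^{-t}$ means $1+f(t)\ge t/(2^t-1)$. At $t=1$ two solutions can be equally well supported, so equality must hold. The two sides are then tangent at $t=1$. This determines $\theta$ and forces $f$ to change sign.

\begin{theorem}\label{thm:main}
If $0<\gamma<\sigma_{\min}^2(A_*)$, then Method \ref{alg:round} returns $\ve{x}^*$ with probability at least $2^{-s/\gamma}$. Hence $\ve{x}^*$ is among the outputs of $W$ independent rounds with probability at least
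\[
1-\big(1-2^{-s/\gamma}\big)^W.
\]
For rational $A,\ve{b},\gamma$ and rational $\eta\in(0,1)$, a round can be implemented in time polynomial in their total bit length, with success probability at least $(1-\eta)2^{-s/\gamma}$.
\end{theorem}

Any vector $\ve{x}$ with $\sigma^2(\ve{x})>\gamma$ may play the role of $\ve{x}^*$ in Theorem \ref{thm:main}. This gives the first half of the next result.

\begin{theorem}\label{thm:kraft}
For every system with unit rows and every $\gamma>0$,
\begin{equation}\label{eq:kraft}
\sum_{\ve{x}:\ \sigma^2(\ve{x})\ge\gamma}2^{-s(\ve{x})/\gamma}\ \le\ 1 .
\end{equation}
Conversely, let $\ell_1,\dots,\ell_q$ be positive integers with $\sum_j2^{-\ell_j}\le1$, and let $\eta>0$. Then there are a system with unit rows and distinct vectors $\ve{x}_1,\dots,\ve{x}_q$ with $s(\ve{x}_j)=\ell_j$ and $\sigma^2(\ve{x}_j)\ge1-\eta$ for all $j$.
\end{theorem}

In particular, at most $2^{s/\gamma}$ vectors have $s(\ve{x})\le s$ and $\sigma^2(\ve{x})\ge\gamma$, in any dimension. This count is attained whenever $\gamma$ and $s/\gamma$ are positive integers.

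\begin{theorem}\label{thm:cube}
For all integers $1\le\lambda\le n$ and $t\ge1$, there is a system with $m=(n+\lambda)t$ unit rows that admits $2^\lambda$ choices of $\ve{x}^*$, each with
\[
s=\lambda t,\qquad A_*^TA_*=t\,\Id,\qquad \|\ve{x}^*\|=\sqrt\lambda,\qquad \epsilon^*=2.
\]
Consider any randomized method that receives the system and these parameters and returns at most $W$ vectors. For one of the choices, the probability that some returned vector is at distance less than $\epsilon^*/2$ from $\ve{x}^*$ is at most $W2^{-\lambda}$.
\end{theorem}

Thus, over systems with $s/\sigma_{\min}^2(A_*)\le\lambda$ and with $\sigma_{\min}(A_*)$ known, the supremum of the success probabilities that a single output can guarantee lies between $2^{-\lambda}$ and $2^{-\lfloor\lambda\rfloor}$. It equals $2^{-\lambda}$ for integer $\lambda$.

Theorem \ref{thm:cube} relies on ambiguity, so one might hope to do better when the data determine $\ve{x}^*$. The \emph{randomized Strong Exponential Time Hypothesis} (SETH) \cite{IP} states that there is no $\alpha<1$ such that, for every $k$, a bounded-error randomized algorithm solves $k$-SAT on $r$ variables in time $O(2^{\alpha r})$.

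\begin{theorem}\label{thm:seth}
Fix $\beta\in(0,1)$ and $\alpha_1,\alpha_2\ge0$ with $\alpha_1+\alpha_2<1$. Consider rational inputs $(A,\ve{b},s,\gamma)$ of bit length $L$, with unit rows, such that
\begin{enumerate}
\item $\ve{x}^*$ violates $s\le\beta m$ equations and every other vector violates more;
\item $\gamma\,\Id\prec A_*^TA_*\preceq(1+\beta)\gamma\,\Id$.
\end{enumerate}
Suppose that on all such inputs some algorithm runs in time $2^{\alpha_1s/\gamma}L^{O(1)}$ and returns $\ve{x}^*$ with probability at least $2^{-\alpha_2s/\gamma}L^{-O(1)}$. Then randomized SETH is false.
\end{theorem}

On these inputs $\ve{x}^*$ can be recognized by counting violations. Repeating Method \ref{alg:round} therefore achieves every pair with $\alpha_1+\alpha_2=1$, so the tradeoff in Theorem \ref{thm:seth} is exact.

\section{Examples and Comparisons}

\subsection{Extremal Systems}\label{sec:examples}

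The \emph{cube system} with parameters $(\lambda,n,t)$ consists of $t$ copies of each of the equations
\[
x_j=1,\quad x_j=-1\qquad(1\le j\le\lambda),\qquad\qquad x_j=0\qquad(\lambda<j\le n).
\]
Its \emph{vertices} are the vectors in $\{\pm1\}^\lambda\times\{0\}^{n-\lambda}$. They give equality in \eqref{eq:kraft} with $\gamma=t$. The corrupted fraction $\lambda/(n+\lambda)$ can be arbitrarily small, and $m/n$ arbitrarily large.

The vertices have $R=\sqrt\lambda/2$. If $n>\lambda$, translating the last coordinate produces every larger value of $R$, so knowing $R$ does not help in this range. For much smaller $R$ it can help. Start from $\ve{z}=\ve{0}$. While some row has $|\ve{a}_i^T(\ve{x}^*-\ve{z})|\ge\epsilon^*/2$, one of the steps $\pm\epsilon^*\ve{a}_i/2$ reduces $\|\ve{x}^*-\ve{z}\|^2$ by at least $(\epsilon^*)^2/4$. After at most $4R^2$ steps, the residuals of magnitude above $\epsilon^*/2$ are exactly the corrupted ones. Guessing the steps succeeds with probability at least $(2m+1)^{-4R^2}$.

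The \emph{tree system} is built from a prefix-free set of nonempty binary words $w_1,\dots,w_q$ and a number $\kappa\ge1$. It has one unknown $x_u$ for each word $u$ that is a proper prefix of some $w_j$, including the empty word. Define affine functions recursively by
\[
\pi_\emptyset=1,\qquad \pi_{u0}=\tfrac12\big(\pi_u-\kappa^{|u|}x_u\big),\qquad \pi_{u1}=\tfrac12\big(\pi_u+\kappa^{|u|}x_u\big).
\]
The equations are $\pi_{u0}=0$ and $\pi_{u1}=0$ for each such $u$, scaled to have unit rows. For large $\kappa$ they give the converse in Theorem \ref{thm:kraft}.

\subsection{Implementation considerations}

Method \ref{alg:select} reads one row at a time. It suffices to store $E=P(P^TMP)^{-1}P^T$, where the columns of $P$ are a basis of $V$. With $\ve{a}=\ve{a}_i/\sqrt\gamma$ we have $p=\ve{a}^TE\ve{a}$. Acceptance replaces $E$ by $E-E\ve{a}\ve{a}^TE/p$, and rejection replaces it by $E+E\ve{a}\ve{a}^TE/(1-p)$. Each row thus costs $O(n^2)$ operations.

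The program \eqref{eq:sdp} involves the whole system and is far more expensive than RK. Its purpose is to show that the optimal bound is attainable in polynomial time, and we report no experiments. Like the choice of $k^*$, our method needs a lower bound on $\sigma_{\min}(A_*)$. It does not need $s$, $\epsilon^*$ or $\|\ve{x}^*\|$.

\subsection{Comparison to Existing Methods}\label{sec:compare}

On the cube system, the bound of Theorem \ref{thm:HN} tends to $(1-\delta)(\delta/\lambda)^\lambda$ as $n\to\infty$. For $\lambda=10$ this is below $4\cdot10^{-12}$ for every $\delta$, while the optimal guarantee is $2^{-10}$.

To see that \eqref{eq:vol} is sharp, take $t$ copies of $x_j=0$ and one copy of $x_j=1$ for each $j$, with $\ve{x}^*=\ve{0}$ and $n=\lambda t$. A volume sample is uncorrupted with probability $(1+1/t)^{-\lambda t}$, which tends to $e^{-\lambda}$ as $t\to\infty$.

When the hypotheses of \cite{HNRS,St} hold, quantile RK converges without restarts and is preferable to our method. The condition in \cite{St} implies that $A$ keeps full rank after any $2s$ rows are deleted. Theorem \ref{thm:main} needs nothing of this kind.

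\section{Conclusion}

As a function of $\lambda=s/\sigma_{\min}^2(A_*)$, the single-round guarantee of Haddock and Needell can be raised arbitrarily close to $2^{-\lambda}$ by changing the method, and at integer $\lambda$ it cannot exceed that value. Under randomized SETH, uniqueness does not change the base for efficient methods. Our lower bounds use repeated rows, and the uniqueness in Theorem \ref{thm:seth} may hold by a margin of one equation. We do not know whether the base $2$ can be attained by a method that uses only $O(n)$ words of memory.

\appendix
\section{Proofs of Main Results}

In the proofs of the three lemmas we divide $A$ and $\ve{b}$ by $\sqrt\gamma$ and take $\gamma=1$. This changes neither the methods nor the matrices $B,C,G,H,Z$. It gives $B=\sum_{i\in I}\ve{a}_i\ve{a}_i^T$ and $C=\sum_{i\notin I}\ve{a}_i\ve{a}_i^T$. These three proofs do not use the norms of the rows.

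\begin{proof}[Proof of Lemma \ref{lem:decode}]
The intended solution is feasible because $T\cap I=\emptyset$ and $C\succeq\Id$. Now take any solution. Let $J=[\,-\ve{x}^*\ \ \Id\,]\in\R^{n\times(n+1)}$ and $\Sigma=JXJ^T\succeq0$. For $i\notin I$ we have $J^T\ve{a}_i=\ve{c}_i$. Hence $\Sigma\ve{a}_i=\ve{0}$ for $i\in T$, and the range of $\Sigma$ lies in $\ker A_T$.

Let $K=H^{-1}C$ and $F=KJ$. Evaluate the last constraint of \eqref{eq:sdp} on the vector formed by stacking the columns of $F$. This gives
\[
\tr(K\Sigma K^T)=\tr(FXF^T)\le\sum_{i=1}^m\ve{a}_i^TFX_iF^T\ve{a}_i .
\]
For $i\in I$, the summand is at most $\ve{a}_i^TK\Sigma K^T\ve{a}_i$, since $X_i\preceq X$. For $i\notin I$, we have $X_iJ^T\ve{a}_i=\ve{0}$, so the summand equals
\[
\ve{a}_i^T(F-J)X_i(F-J)^T\ve{a}_i\ \le\ \ve{a}_i^T(K-\Id)\Sigma(K-\Id)^T\ve{a}_i .
\]
Summing, and using $B+C-\Id=H$, we get
\begin{align*}
0&\le\tr\Big(\Sigma\big[K^TBK+(K-\Id)^TC(K-\Id)-K^TK\big]\Big)\\
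&=\tr\Big(\Sigma\big[K^THK-K^TC-CK+C\big]\Big)=-\tr(\Sigma Z).
\end{align*}
Since $Z$ is positive definite on the range of $\Sigma$, it follows that $\Sigma=0$. As $X\succeq0$, this implies $JX=0$. Column $0$ of $JX$ is $(X_{10},\dots,X_{n0})-\ve{x}^*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
For $S$ positive definite on $V$, let $\det_VS$ be the determinant of its restriction in an orthonormal basis of $V$, with value $1$ if $V=\{\ve{0}\}$. For a vector $\ve{a}$, put $p_S=\max\{(\ve{a}^T\ve{v})^2:\ve{v}\in V,\ \ve{v}^TS\ve{v}\le1\}$. Then $S-\ve{a}\ve{a}^T$ is positive definite on $V$ exactly when $p_S<1$. If the orthogonal projection $\ve{a}_V$ of $\ve{a}$ onto $V$ is nonzero, the matrix determinant lemma and Cramer's rule give
\begin{equation}\label{eq:updates}
{\det}_V(S-\ve{a}\ve{a}^T)=(1-p_S)\,{\det}_VS,\qquad
{\det}_{V\cap\ve{a}^\perp}S=\frac{p_S}{\|\ve{a}_V\|^2}\,{\det}_VS .
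\end{equation}

Let $V_i$ and $M_i$ be the values of $V$ and $M$ after step $i$, and let $N_i=N-\sum_{j\le i,\,j\notin I}\ve{a}_j\ve{a}_j^T$. By hypothesis,
\begin{equation}\label{eq:order}
M_i-N_i\succeq\sum_{j>i,\ j\in I}\ve{a}_j\ve{a}_j^T\succeq0 .
\end{equation}
Call the run \emph{good at time $i$} if no corrupted row has yet been accepted and $N_j$ is positive definite on $V_j$ for all $j\le i$. Put $\Phi_i=\det_{V_i}N_i/\det_{V_i}M_i$ in that case, and $\Phi_i=0$ otherwise. By \eqref{eq:order}, $0\le\Phi_i\le1$.

We claim that $(\Phi_i)$ is a submartingale. Condition on the first $i-1$ steps. We may assume that the run is good at time $i-1$. We may also assume that $\ve{a}_i$ is not orthogonal to $V_{i-1}$, since otherwise $\Phi_i=\Phi_{i-1}$. Let $p=p_{M_{i-1}}$ and $p'=p_{N_{i-1}}$, computed for $\ve{a}_i$ on $V_{i-1}$. Then $p'\ge p>0$.

Suppose $i\in I$. Then $M_i\succeq N_i=N_{i-1}$ is positive definite on $V_{i-1}$, so $p<1$. The row is rejected with probability $1-p$, and then $\Phi_i=\Phi_{i-1}/(1-p)$ by \eqref{eq:updates}. The conditional mean of $\Phi_i$ is therefore $\Phi_{i-1}$.

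Suppose $i\notin I$. If the row is accepted, then $M_i$ and $N_i$ agree with $M_{i-1}$ and $N_{i-1}$ as forms on $V_i$, so $\Phi_i=\Phi_{i-1}p'/p\ge\Phi_{i-1}$. This settles the case $p\ge1$. If $p<1$ and the row is rejected, then $\Phi_i=\Phi_{i-1}(1-p')_+/(1-p)$. The conditional mean is then
\[
\big(p'+(1-p')_+\big)\Phi_{i-1}\ge\Phi_{i-1}.
\]

This proves the claim. The run is thus good at time $m$ with probability at least $\mathbb{E}\Phi_m\ge\Phi_0=\det N/\det M$. Finally, $N_m=N-C$ and $V_m=\ker A_T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:det}]
We replace $2Z$ by a more convenient lower bound, construct $N$ as a common lower bound of two matrices, and reduce the determinant estimate to a scalar inequality.

\emph{Step 1: a lower bound for $Z$.} From $C+B=H+\Id$ we obtain
\[
2CH^{-1}C+2BH^{-1}B=H+2\,\Id+H^{-1}+(C-B)H^{-1}(C-B),
\]
and hence
\[
2Z=H^{-1}-H+(C-B)H^{-1}(C-B)+2(B-BH^{-1}B).
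\]
The last term is positive semidefinite because $0\preceq B\preceq H$. Using $H^{-1}\succeq G^{-1}$ and $C-B=G-2B$, we conclude that
\[
2Z\succeq Q:=\Id+H^{-1}-4(B-BG^{-1}B).
\]
It suffices to find $N$ below both $M-B$ and $C+\theta Q$.

\emph{Step 2: construction of $N$.} Let $U=G^{-1/2}BG^{-1/2}$, so that $0\preceq U\prec\Id$. Let $Y=y(H)$, where $y(t)=\min\{1,3/t\}$. Since $\Id+H^{-1}=GH^{-1}$ and $f(H)=\theta G(H^{-1}-Y)$,
\begin{align*}
S_1&:=G^{-1/2}(M-B)G^{-1/2}=\Id-U+\theta H^{-1}-\theta Y,\\
S_2&:=G^{-1/2}(C+\theta Q)G^{-1/2}=\Id-U+\theta H^{-1}-4\theta U(\Id-U).
\end{align*}
We have $S_1\succ0$ because $M-B\succeq\Id+f(H)\succ0$. As $4\theta<1$, we also have
\begin{equation}\label{eq:S2}
S_2\succeq(\Id-U)(\Id-4\theta U)\succ0 .
\end{equation}
Let $D=d(U)$, where $d(u)=2\min\{u,1-u\}$. Then $4U(\Id-U)=2D-D^2$. Expanding $(D-Y)Y^{-1}(D-Y)\succeq0$ gives $2D-Y\preceq DY^{-1}D$. Therefore
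\begin{equation}\label{eq:P}
S_1-S_2=\theta(2D-D^2-Y)\preceq P:=\theta D(Y^{-1}-\Id)D,\qquad P\succeq0 .
\end{equation}
Let $\mu_1,\dots,\mu_n>0$ be the eigenvalues of $S_2^{-1/2}S_1S_2^{-1/2}$. Let $E$ be the matrix with the same eigenvectors and eigenvalues $\min\{\mu_j,1\}$, and define
\[
N=G^{1/2}S_2^{1/2}ES_2^{1/2}G^{1/2}.
\]
Then $N\succ0$, $N\preceq M-B$ and $N\preceq C+\theta Q$.

\emph{Step 3: comparing $N$ with $M-B$.} By \eqref{eq:P}, $S_2^{-1/2}S_1S_2^{-1/2}\preceq\Id+S_2^{-1/2}PS_2^{-1/2}$. Monotonicity of ordered eigenvalues gives
\[
\ln\frac{\det(M-B)}{\det N}=\sum_j(\ln\mu_j)_+\le\sum_j(\mu_j-1)_+\le\tr(S_2^{-1}P).
\]
For $0\le u<1$ we have
\begin{equation}\label{eq:u}
\frac{\theta\,d(u)^2}{(1-u)(1-4\theta u)}\le\frac{4\theta}{1-2\theta}\,u\le1.26\,u .
\end{equation}
Indeed, the first inequality is an equality at $u=1/2$. On $(0,1/2]$ its left side divided by $u$ is increasing. On $[1/2,1)$ its left side equals $4\theta(1-u)/(1-4\theta u)$, which is decreasing.

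Now combine \eqref{eq:S2} and \eqref{eq:u}, using that $D$ is a function of $U$ and that $Y^{-1}-\Id=\frac13(H-3\,\Id)_+\succeq0$. This gives
\[
\tr(S_2^{-1}P)\le1.26\,\tr\big((Y^{-1}-\Id)U\big)=0.42\,\tr\big(BG^{-1}(H-3\,\Id)_+\big).
\]
Since $G^{-1}\preceq H^{-1}$ and both are functions of $H$,
\begin{equation}\label{eq:loss1}
\ln\frac{\det(M-B)}{\det N}\le0.42\,\tr\big(BH^{-1}(H-3\,\Id)_+\big).
\end{equation}

\emph{Step 4: comparing $M-B$ with $M$.} For $0\le z\le1$ we have $M-zB\succeq M-zH\succ0$. Hence
\begin{equation}\label{eq:loss2}
\ln\frac{\det M}{\det(M-B)}=\int_0^1\tr\big(B(M-zB)^{-1}\big)\,dz\le\int_0^1\tr\big(B(M-zH)^{-1}\big)\,dz .
\end{equation}
The matrix $M=\Id+H+f(H)$ is a function of $H$, so the last integral can be evaluated in an eigenbasis of $H$. Adding \eqref{eq:loss1} and \eqref{eq:loss2} yields
\[
\ln\frac{\det M}{\det N}\le\tr\big(BH^{-1}\psi(H)\big),\qquad
\psi(t)=\ln\Big(1+\frac{t}{1+f(t)}\Big)+0.42\,(t-3)_+ .
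\]
As $B\succeq0$, it remains to prove that $\psi(t)\le t\ln2$ for all $t>0$.

\emph{Step 5: the scalar inequality.} For $t\le3$ we must show that $1+\theta(1/t-t)\ge g(t)$, where $g(t)=t/(2^t-1)$. We have
\[
g(t)+\frac t2=\frac t2\coth\frac{t\ln2}{2}.
\]
The expansion $z\coth z=1+\sum_{k\ge1}2z^2/(z^2+k^2\pi^2)$ shows that this is a concave function of $t^2$. Since $g(1)=1$ and $g'(1)=-2\theta$, its value at $t=1$ is $3/2$ and its derivative with respect to $t^2$ there is $1/4-\theta$. Bounding it by its tangent gives
\[
g(t)\le\frac32+\Big(\frac14-\theta\Big)(t^2-1)-\frac t2=1+\frac{(t-1)^2}{4}-\theta(t^2-1).
\]
Consequently
\[
1+\theta\Big(\frac1t-t\Big)-g(t)\ge(t-1)^2\Big[\theta\Big(1+\frac1t\Big)-\frac14\Big]\ge0,
\]
because $1+1/t\ge4/3$ and $\theta>3/16$.

For $t\ge3$, use $1+f(t)>0.48$ and the tangent to $\ln(1+t/0.48)$ at $t=4$. Since $\ln(28/3)<2.24$ and $3\ln2>2.07$,
\[
\psi(t)\le\ln\frac{28}{3}+\frac{t-4}{4.48}+0.42(t-3)\le2.02+0.65(t-3)<t\ln2 .\qedhere
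\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:sample} with the matrix $N$ of Lemma \ref{lem:det}. With probability at least $2^{-\tr B}=2^{-s/\gamma}$, the set $T$ avoids $I$ and $N-C$ is positive definite on $V=\ker A_T$. Then $2\theta Z\succeq N-C$ is positive definite on $V$ as well, and Lemma \ref{lem:decode} shows that the output is $\ve{x}^*$. The bound for $W$ rounds follows by independence.

Now let $A,\ve{b},\gamma,\eta$ be rational of total length $L$. Below, $\poly$ denotes a polynomial in $L$ that may change from line to line.

\emph{Selection.} The distinct eigenvalues of $H$ are roots of a rational polynomial of polynomial length. They are therefore separated from each other and from $0$ by $2^{-\poly}$, and can be approximated in time polynomial in $L$ and the number of bits required. By Lagrange interpolation, so can $f(H)$. Since $M\succeq0.48\,\Id$, we can compute a rational $M'$ with $M\preceq M'\preceq(1+\eta/(2n))M$. Lemma \ref{lem:sample} applies to $M'$ with the same $N$, and $\det M/\det M'\ge1-\eta/2$.

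Each $p$ is now a rational number of polynomial length, computable from a rational basis of $V$. Rejection sampling with $O(\log(2m/\eta))$ attempts either gives an exact coin flip or declares failure, the latter with probability at most $\eta/(2m)$. Each possible run keeps at least a fraction $1-\eta/2$ of its probability. So the hypotheses of Lemma \ref{lem:decode} hold with probability at least $(1-\eta)2^{-s/\gamma}$. Assume from now on that they hold.

\emph{Decoding.} By Cramer's rule, the entries of $\ve{x}^*$ have numerators and denominators at most $2^{\poly}$. For $0<\xi<1$, keep the equalities in \eqref{eq:sdp} and relax each matrix inequality by $\xi\,\Id$. Restrict the unknowns to a ball of radius $2^{\poly}$ about the origin, at least twice the norm of the intended solution. Within the affine space given by the equalities, the resulting convex set contains a ball of radius $\xi2^{-\poly}$ about the intended solution. It also has a polynomial-time separation oracle. The ellipsoid method \cite[Chapter 3]{GLS} finds a point of such a set in time polynomial in $L$ and $\log(1/\xi)$. We impose this time limit on every run.

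For this point, $X\succeq-2\xi\,\Id$. In the proof of Lemma \ref{lem:decode}, each matrix inequality was evaluated on a vector of norm at most $2^{\poly}$. The same computation therefore gives
\[
\tr(\Sigma Z)\le\xi',\qquad \Sigma\succeq-\xi'\,\Id,\qquad\text{with }\xi'=\xi2^{\poly},
\]
and the range of $\Sigma$ still lies in $V$. Thus $\Sigma+\xi'\Pi\succeq0$, where $\Pi$ is the orthogonal projection onto $V$. Both $Z$ and $V$ have rational descriptions of polynomial length, so the eigenvalues of the restriction of $Z$ to $V$ lie between $2^{-\poly}$ and $2^{\poly}$. Taking the trace of $Z(\Sigma+\xi'\Pi)$ now shows that $\tr\Sigma\le\xi2^{\poly}$.

Put $X'=X+2\xi\,\Id\succeq0$, and let $\ve{e}_0$ be the coordinate vector of index $0$. By Cauchy--Schwarz, $\|JX'\ve{e}_0\|^2\le X'_{00}\tr(JX'J^T)\le\xi2^{\poly}$. Hence $(X_{10},\dots,X_{n0})$ is within $\sqrt\xi\,2^{\poly}$ of $\ve{x}^*$. None of these polynomials depends on $\xi$. For a suitable $\xi=2^{-\poly}$, continued fraction rounding recovers $\ve{x}^*$ exactly.
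\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kraft}]
The sum in \eqref{eq:kraft} is finite, since each $\ve{x}$ in it solves $n$ independent equations of the system. Assume it is nonempty, and run Method \ref{alg:round} with a parameter $0<\gamma'<\gamma$. By Theorem \ref{thm:main}, each $\ve{x}$ in the sum is returned with probability at least $2^{-s(\ve{x})/\gamma'}$. These events are disjoint. Letting $\gamma'\uparrow\gamma$ proves \eqref{eq:kraft}.

For the converse, Kraft's theorem \cite{Kr} states that $\sum_j2^{-\ell_j}\le1$ implies the existence of a prefix-free set of binary words $w_j$ of lengths $\ell_j$. Take the corresponding tree system from Section \ref{sec:examples}. Define the $u$-coordinate of $\ve{x}_j$ to be $-\kappa^{-|u|}$ if $u0$ is a prefix of $w_j$, to be $\kappa^{-|u|}$ if $u1$ is, and to be $0$ otherwise. By prefix-freeness, no $w_j$ indexes an unknown. Induction on $|v|$ then shows that $\pi_v(\ve{x}_j)$ is $1$ if $v$ is a prefix of $w_j$ and $0$ otherwise.

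So $\ve{x}_j$ violates exactly the $\ell_j$ equations indexed by the nonempty prefixes of $w_j$. In particular the $\ve{x}_j$ are distinct, and for each $u$ at least one of $\pi_{u0}=0$ and $\pi_{u1}=0$ holds at $\ve{x}_j$. In these two equations the coefficient of $x_u$ is $\mp\kappa^{|u|}/2$, and every other unknown has a coefficient of magnitude at most $\kappa^{|u|-1}$. As $\kappa\to\infty$, their normalized rows tend to the $u$-th coordinate vector, up to sign. Hence $\liminf_{\kappa\to\infty}\sigma^2(\ve{x}_j)\ge1$ for every $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
Take the cube system. A vertex satisfies exactly $t$ equations in each coordinate and violates $\lambda t$ equations, each by $2$. This gives the stated parameters. The open unit balls about the $2^\lambda$ vertices are disjoint, so $W$ vectors meet at most $W$ of them. The input is the same for all vertices. The success probabilities therefore sum to at most $W$, and one of them is at most $W2^{-\lambda}$.
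\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:seth}]
We use the following result of \cite{CIKP}. Let $s_k$ be the infimum of those $\alpha$ for which $k$-SAT has a randomized $O(2^{\alpha r})$ algorithm, and let $s_k'$ be the same infimum for formulas promised to have at most one satisfying assignment. Then $\lim_k s_k=\lim_k s_k'$. It thus suffices to prove that $s'_k\le\alpha_1+\alpha_2$ for every $k$.

Fix $k$, and take such a formula with $r$ variables and $q\le(2r+1)^k$ distinct clauses. We may assume that no clause is empty or contains a variable twice. Encode true as $1$ and false as $-1$. For each $w\le k$, fix a rational unit vector $(u_1,\dots,u_w)$ with positive entries, which exists because rational points are dense in the sphere. To a clause with literals $\tau_1x_{j_1},\dots,\tau_wx_{j_w}$, where $\tau_h=\pm1$, associate the linear form
\[
\varphi(\ve{x})=\sum_{h=1}^wu_h\tau_hx_{j_h}.
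\]
On sign vectors, $\varphi$ takes its minimum exactly when the clause is false. For each other value $c$ that it takes on sign vectors, create one equation $\varphi(\ve{x})=c$. A sign vector satisfies exactly one of these equations if it satisfies the clause, and none otherwise. Let $q'\le2^kq$ be the total number of clause equations.

Add them to the cube system with parameters $(r,n,t)$, where
\[
n=\Big\lceil\frac{r+1}{\beta}\Big\rceil,\qquad t=q'+r+\Big\lceil\frac{q+1}{\beta}\Big\rceil+2,
\]
and set $\gamma=t-1$ and $s=rt+q'-q$. The rows have unit norm, and the input has length polynomial in $r$. Moreover $s<(r+1)t\le\beta m$ and $s/\gamma\le r+1$.

A vector that is not a vertex violates at least $(r+1)t>s$ cube equations. A vertex violates $s$ equations, plus one for each clause it falsifies. Suppose the formula is satisfiable. Its satisfying assignment then gives the only vector $\ve{x}^*$ with at most $s$ violations, and
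\[
\gamma\,\Id\prec t\,\Id\preceq A_*^TA_*\preceq(t+q)\,\Id\preceq(1+\beta)\gamma\,\Id .
\]
So both promises hold.

Run the assumed algorithm $2^{\alpha_2(r+1)}r^{O(1)}$ times, stopping each run at its promised time bound, and accept if some output encodes a satisfying assignment. This never accepts an unsatisfiable formula and accepts a uniquely satisfiable one with probability at least $2/3$. The total time is $2^{(\alpha_1+\alpha_2)r}r^{O(1)}$, where the polynomial may depend on $k$. Hence $s_k'\le\alpha_1+\alpha_2$.
\end{proof}

\end{document}
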